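# Polynomial-Time Estimation of Sparse Single-Index Models with Non-Elliptical Autoregressive Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a sparse single-index model with an unknown link is a non-convex problem. The classical way around it, linear regression of a transformed response, relies on elliptically symmetric covariates, which time series rarely provide. We show that serial dependence can take the place of elliptical symmetry.

Let the $p$ covariates follow a stable first-order vector autoregression with a well-conditioned, row-sparse coefficient matrix. The innovations are sub-Gaussian with regular one- and two-dimensional marginals. Their joint law is otherwise arbitrary and unknown. Suppose that some bounded transform of the response, from a given finite list, has average derivative bounded away from zero. Then a thresholded spline iteration estimates an $s$-sparse index in polynomial time with error of order $\{(s\log(np)+n^{\omega})/n\}^{1/2}$, for any fixed $\omega\in(0,1)$, plus the error in estimating the coefficient matrix.

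When all covariates share one autoregressive coefficient, the last term is absent and transforms of several consecutive responses can be used. We determine exactly when all of these have zero average derivative: the link must be even and the index innovation symmetric. This assumes additive deconvolvable noise, a Gaussian-plus-bounded index innovation, and a finite-preimage condition met by every continuous link with finitely many strictly monotone pieces. For each such non-even link, the rate above holds uniformly over these designs. We also give models covered by our results in which statistical query algorithms that ignore the time order need the accuracy of $s^k$ observations, with $k$ arbitrarily large.

**Index words:** average derivative, B-spline, linearity condition, NP dimensionality, oracle property, Skolem–Mahler–Lech theorem, weakly dependent data

## 1 Introduction

Single-index models reduce a regression on many covariates to one direction $\theta_0$ and one unknown univariate link. When $\theta_0$ has $s$ non-zero entries among $p$, about $s\log p$ observations carry enough information to estimate it; see [1]. The difficulty is to compute the estimator, because the least squares criterion can have many local minima.

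Three kinds of structure are known to remove this difficulty. If the covariates are Gaussian or elliptical, linear regression recovers the direction up to a scalar factor [2, 17], and the Lasso inherits this property [18, 19]. If the density of the covariates is known, its score function gives the average derivative [24]; estimating the score, as in [12], is feasible only in low dimension. If the link is monotone, iterations of Isotron type apply under general designs [15, 7]. Even for independent Gaussian samples there are links for which efficient methods appear to need a large power of $p$, or of $s$ [8, 4].

Wang [21] studied penalized spline estimation for weakly dependent data and for ultra-high dimensional data. One motivation, taken from [22], was that elliptical symmetry is an unnatural assumption for time series. The oracle properties in [21] avoid it, but they concern a local minimizer that no algorithm is shown to find. Serial dependence appears there as a complication, controlled by a mixing condition.

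In this work, serial dependence is what makes the computation possible. Suppose $X_t=AX_{t-1}+\xi_t$. The index at time $t+h$ is the sum of a small term $\theta_0^TA^hX_t$ and a large term independent of $X_t$. Averaging over the large term smooths the link, and the small term sees only a nearly linear piece of the result. Thus a future response follows a nearly linear single-index model in the present covariates, whatever their joint law. The slope is an average derivative. We obtain three results.

1. For sub-Gaussian innovations with regular low-dimensional marginals, and a well-conditioned row-sparse $A$, a non-zero slope is enough. A thresholded spline iteration started at zero then needs only of order $s\log(np)$ observations (Theorem 1). It uses neither ellipticity, nor the design density, nor monotonicity of the link.

2. For $A=\rho I$, the slope vanishes for every function of consecutive responses if and only if the link is even and the index innovation is symmetric (Theorem 2). This requires additive deconvolvable noise, a Gaussian-plus-bounded index innovation and a finite-preimage condition on the link. It yields a rate that is uniform over designs for each non-even link of this kind (Theorem 3).

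3. The time order is essential. In some models covered by Theorem 1, efficient statistical query algorithms for the marginal law of $(X_t,Y_t)$ fail at the accuracy of $s^k$ observations (Theorem 4).

That temporal correlation can help computation is known for random walks on the Boolean cube [3, 6], where the design is a known product law. Regressing a future response on present variables is the local projection of [14]. Our iteration is a spline version of those in [15, 7], with the enlarged thresholding level of [13]. To our knowledge, the use of the forecast horizon to dispense with elliptical symmetry is new, as is the classification for non-Gaussian innovations.

Section 2 sets up the model and the spline score. Section 3 states the results and Section 4 gives the algorithm. The assumptions and all proofs are in Section 5, and Section 6 concludes.

## 2 Methodologies

### 2.1 Single-Index Model with Autoregressive Covariates

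We consider the stationary process
$$X_t=AX_{t-1}+\xi_t,\qquad Z_t=\theta_0^TX_t,\qquad Y_t=G(Z_t,\varepsilon_t),\tag{2.1}$$
where $X_t\in\mathbb R^p$, $p\ge2$ and $\|\theta_0\|=1$. The sequences $(\xi_t)$ and $(\varepsilon_t)$ are i.i.d. and independent of each other. The function $G$ and both laws are unknown. The usual additive model is $G(z,\varepsilon)=g(z)+\varepsilon$.

Let $\mathcal F_t=\sigma(\xi_i,\varepsilon_i:i\le t)$, and let $Z$ have the law of $Z_0$. For unit vectors put $\operatorname{dist}(u,v)=\min(\|u-v\|,\|u+v\|)$. Matrix norms are operator norms.

If $A=\rho I$, the index is itself an autoregression:
$$Z_t=\rho Z_{t-1}+\eta_t,\qquad \eta_t=\theta_0^T\xi_t .$$

### 2.2 Probes and Their Average Derivatives

A *probe* is a Borel function $\Phi(Y_0,\dots,Y_m)$ with values in $[-1,1]$. We allow any $m\ge0$ when $A=\rho I$, and only $m=0$ otherwise. Define
$$F_\Phi(z)=E\{\Phi(Y_0,\dots,Y_m)\mid Z_0=z\},\qquad \lambda(\Phi)=\frac{d}{dx}EF_\Phi(x+Z)\Big|_{x=0}.$$
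If $F_\Phi$ has a bounded derivative, then $\lambda(\Phi)=EF_\Phi'(Z)$. If $Z$ is Gaussian, then $\lambda(\Phi)=\operatorname{Cov}(\Phi,Z_0)/\operatorname{Var}(Z_0)$. Thus for $m=0$, the condition $\lambda(\Phi)\ne0$ is the one that linear regression already needs in the Gaussian theory.

Let $\mathcal D_m$ be the finite set of probes
$$\cos\Big(\sum_{i=0}^m v_iY_i\Big),\quad \sin\Big(\sum_{i=0}^m v_iY_i\Big),\qquad v_i\in2^{-m}\mathbb Z\cap[-m,m].$$
These sets increase with $m$.

Given a horizon $h\ge1$, we observe (2.1) for $1\le t\le n+h+m$ and put
$$W_t=\Phi(Y_{t+h},\dots,Y_{t+h+m}),\qquad a=\|(A^T)^h\theta_0\|,\qquad u=a^{-1}(A^T)^h\theta_0 .$$
We estimate $u$ from the pairs $(X_t,W_t)$, $t\le n$, without using $A$. If $A=\rho I$, then $u=\pm\theta_0$. If $A$ is diagonal, then $u$ and $\theta_0$ have the same support.

### 2.3 The Spline Score

Let $\mathbf X$ be the $n\times p$ matrix with rows $X_t^T$. On $\mathbb R^n$ write $\langle y,y'\rangle_n=y^Ty'/n$, with norm $\|\cdot\|_n$. Let $B_j$, $j\in\mathbb Z$, be the B-splines of order $r\ge2$ with knot spacing $w=n^{-1/(2r)}$. For $b\in\mathbb R^p$ and $y\in\mathbb R^n$, let $R_by$ be the residual vector of
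$$\min_{\alpha_*,\alpha}\ \Big\|y-\alpha_*\mathbf Xb-\sum_j\alpha_jB_j(\mathbf Xb)\Big\|_n^2+n^{-2}\sum_j\alpha_j^2.\tag{2.2}$$
As in any ridge regression, $R_b$ is symmetric, $0\preceq R_b\preceq I$, and the minimum equals $\langle y,R_by\rangle_n$. Since $\alpha_*$ is not penalized, $R_b\mathbf Xb=0$. Define
$$S_\Phi(b)=n^{-1}\mathbf X^TR_bW,\qquad \Gamma_b=n^{-1}\mathbf X^TR_b\mathbf X .$$
The estimator $\hat u$ is obtained by thresholded steps along $S_\Phi$. Given an estimate $\hat A$ of $A$, the estimator $\hat\theta$ is the unit vector proportional to $(\hat A^T)^{-h}\hat u$.

## 3 Main Results

The conditions are listed in Section 5.1. In brief, (A1)–(A3) require a stable, well-conditioned, row-sparse $A$ and sub-Gaussian innovations with regular one- and two-dimensional marginals. Row sparsity is not needed when $s=p$. Fix $\omega\in(0,1)$ and let
$$\delta_n=\left\{\frac{s\log(np)+n^\omega}{n}\right\}^{1/2}.$$

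**Theorem 1.** *Assume (A1)–(A3). Let $\mathcal D$ be a finite set of probes with $\max_{\Phi\in\mathcal D}|\lambda(\Phi)|\ge\lambda_0>0$. There are constants $r,h,\gamma,C_1,C$, depending only on $\omega,\lambda_0,m,|\mathcal D|$ and the constants in (A1)–(A3), with the following property. Run the algorithm of Section 4 with $q=\min(p,C_1s)$ for at least $C\log n$ iterations. If $\delta_n\le1/C$, then with probability at least $1-C/(np)$,*
$$\operatorname{dist}(\hat u,u)\le C\delta_n,\qquad \operatorname{dist}(\hat\theta,\theta_0)\le C(\delta_n+\|\hat A-A\|).$$

**Remark 1.** For a Lipschitz link with Gaussian errors and Gaussian innovations, the Kullback–Leibler divergence between indices $\theta$ and $\theta'$ is at most $Cn\|\theta-\theta'\|^2$. The standard Fano argument then gives a lower bound of order $\min[1,\{s\log(p/s)/n\}^{1/2}]$. Hence the order $\delta_n$ cannot be improved when $p\ge n$, $2\le s\le p^{1/2}$ and $s\log p\ge n^\omega$. The last condition holds under the NP dimensionality $\log p\asymp n^{c}$ of [21], on taking $\omega<c$.

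The next theorem determines when a useful probe exists. Conditions (B1)–(B3) require $A=\rho I$, a Gaussian-plus-bounded index innovation, additive deconvolvable noise, and a link that is finite-to-one on some bounded preimage.

**Theorem 2.** *Assume (B1)–(B3). The following are equivalent.*

1. *$\lambda(\Phi)=0$ for every probe $\Phi$.*
2. *$\lambda(\Phi)=0$ for every $\Phi\in\bigcup_m\mathcal D_m$.*
3. *$\eta_0$ is symmetric and $g(z)=g(-z)$ for almost every $z$.*

**Theorem 3.** *Fix the constants in (A1)–(A3) and (B1), a link $g$ satisfying (B2), and a noise law satisfying (B3). Suppose that $g$ is not almost everywhere even. Then there are $m$, $C$ and a single choice of tuning constants such that the algorithm with $\mathcal D=\mathcal D_m$ satisfies*
$$P\{\operatorname{dist}(\hat u,\theta_0)\le C\delta_n\}\ge1-C/(np)\qquad\text{whenever }\delta_n\le1/C,$$
*for all $p,s,\theta_0,\rho$ and all innovation laws satisfying (A1)–(A3) and (B1). For an even $g$, the same holds over all such designs in which $\eta_0$ has a given asymmetric law.*

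**Remark 2.** Condition (B2) cannot simply be dropped. Let $g(z)=\sin(2\pi z)$, and let $\eta_t$ have an independent summand uniform on $[-1/2,1/2]$. Then $Z_t$ modulo 1 is uniform and independent of the past. Every $F_\Phi$ is periodic and every $\lambda(\Phi)$ vanishes, although $g$ is not even.

**Remark 3.** For general $A$, suppose that (B2) and (B3) hold and that $Z$ has an independent Gaussian summand. With $\mathcal E$ as in (B2), the function $x\mapsto P\{g(x+Z)\in\mathcal E\}$ is analytic and non-constant. By Step 1 of Section 5.4 with $m=0$, the shifted link $g(\cdot+x)$ has a probe with $\lambda\ne0$ for all $x$ outside a discrete set. Generic shifts are used to a similar end in [5].

**Corollary 1 (Oracle property).** *In the setting of Theorem 1 or 3, let $A$ be diagonal and suppose that every non-zero $|\theta_{0j}|$ exceeds $2(\rho_1/\rho_0)^hC\delta_n$. With probability at least $1-C/(np)$, the set $\{j:|\hat u_j|>C\delta_n\}$ is the support of $\theta_0$. On that event, any estimator refitted on the selected variables equals its oracle version.*

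A statistical query algorithm with tolerance $\tau$ accesses a distribution only through expectations of $[-1,1]$-valued functions, each returned with an arbitrary error of at most $\tau$. It models the use of about $\tau^{-2}$ independent observations.

**Theorem 4.** *For every integer $k\ge1$ and $0<|\rho|<1$, there is a family of binary-response models (2.1), indexed by $p$ and $\theta_0$, with $A=\rho I$ and the following properties.*

1. *The hypotheses of Theorem 1 hold with the single probe $\Phi=Y_0$ and constants independent of $p,s,\theta_0$.*
2. *Let $s$ be a sufficiently large prime and $p\ge s^2$. Suppose that a statistical query algorithm for the law of $(X_0,Y_0)$, with tolerance $s^{-k/2}$, attains $\operatorname{dist}(\hat\theta,\theta_0)\le1/2$ with probability at least $1/2$ for every $s$-sparse $\theta_0$. Then it makes at least $cs^{\sqrt s-k}$ queries, where $c=c(k,\rho)>0$.*

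## 4 Algorithm

Let $T_q(v)$ keep the $q$ entries of $v$ that are largest in absolute value and set the others to zero. The tuning constants are the spline order $r$, the horizon $h$, the step size $\gamma$ and the level $q$.

1. Choose $\Phi\in\mathcal D$ maximizing $\|T_q\{S_\Phi(0)\}\|$.
2. Set $b=0$.
3. Compute $v=b+\gamma S_\Phi(b)$ and replace $b$ by $T_q(v)/\|T_q(v)\|$.
4. Repeat Step 3 the prescribed number of times and return $\hat u=b$.
5. Return the unit vector $\hat\theta$ proportional to $(\hat A^T)^{-h}\hat u$.

If a normalization or an inverse is undefined, return any unit vector. Each iteration needs two matrix–vector products with $\mathbf X$ and one univariate spline fit, so the running time is polynomial in $n$ and $p$. Step 5 is unnecessary when $A=\rho I$.

## 5 Proof of Theorems

### 5.1 Assumptions

**(A1)** The singular values of $A$ lie in $[\rho_0,\rho_1]\subset(0,1)$.

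**(A2)** $E\xi_0=0$. For every orthonormal pair $v,v'$:

- $E\exp(xv^T\xi_0)\le\exp(K^2x^2/2)$ for all real $x$;
- $v^T\xi_0$ has a density of total variation at most $K$;
- $(v^T\xi_0,v'^T\xi_0)$ has a density bounded by $K$.

**(A3)** $\theta_0$ has at most $s$ non-zero entries. Either each row of $A$ has at most $d$ non-zero entries, or $s=p$, in which case we set $d=1$.

**(B1)** $A=\rho I$ with $\rho_0\le|\rho|\le\rho_1$, where $0<\rho_0\le\rho_1<1$. The index innovation is $\eta_0=\sigma N_0+U$, where $N_0$ is standard normal, $K^{-1}\le\sigma\le K$, and $U$ is independent of $N_0$ with $EU=0$ and $|U|\le K$.

**(B2)** $Y_t=g(Z_t)+\varepsilon_t$ with $g$ Borel. There is a Borel set $\mathcal E$ such that $g^{-1}(\mathcal E)$ is bounded and has positive Lebesgue measure, and $g^{-1}(y)$ is finite for each $y\in\mathcal E$.

**(B3)** The characteristic function of $\varepsilon_0$ is non-zero on a dense set.

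**Remark 4.** Condition (A2) holds for any centered sub-Gaussian vector plus an independent $N(0,\sigma^2I)$ vector, however the coordinates depend on one another. Condition (B1) restricts the innovation in the single direction $\theta_0$. Condition (B2) holds for continuous links with finitely many strictly monotone pieces, and for non-constant analytic links with finite or infinite limits at $\pm\infty$. In both cases take for $\mathcal E$ a compact interval of values that avoids the limits. Condition (B3) holds if $\varepsilon_0$ has an exponential moment, and also for Student's $t$ errors.

### 5.2 Preliminary Results

In Sections 5.2 and 5.3 we assume (A1)–(A3) and fix an integer $r>1/\omega$. Put $K_1=K/(1-\rho_1)$. We have $\rho_0^h\le a\le\rho_1^h$, and $u$ has at most $s_h=\min(p,d^hs)$ non-zero entries.

**Lemma 1.** *There is $M=M(K,\rho_0,r)$ such that, for every $h\ge r+1$ and every probe,*
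$$E(W_t\mid\mathcal F_t)=f(a\,u^TX_t),$$
*where $|f|\le1$ and $\|f^{(j)}\|_\infty\le M$ for $1\le j\le r$. Moreover $|\lambda(\Phi)|\le M$ and*
$$|f'(az)-\lambda(\Phi)|\le M\min\{2,\ a(|z|+K_1)\}.\tag{5.1}$$

*Proof.* Conditioning on $\mathcal F_{t+h-1}$ and $\xi_{t+h}$ replaces $W_t$ by $F_\Phi(Z_{t+h})$. For $m>0$ this uses $A=\rho I$. Next,
$$Z_{t+h}=a\,u^TX_t+V,\qquad V=\sum_{i=0}^{h-1}\theta_0^TA^i\xi_{t+h-i},$$
and $V$ is independent of $\mathcal F_t$. So the representation holds with $f(x)=EF_\Phi(x+V)$.

The summands of $V$ are independent, and the $i$th has a density of total variation at most $K\rho_0^{-i}$. Put one derivative on each of the first $j$ factors of the convolution. This bounds the distributional derivative $f^{(j)}$ by $\prod_{i<j}K\rho_0^{-i}$ for $j\le r+1$. Hence $f\in C^r$, with the stated bounds.

Finally $EF_\Phi(x+Z)=Ef(x+a\,u^TX_t)$, so $\lambda(\Phi)=Ef'(a\,u^TX_t)$. Since $E|u^TX_t|\le K_1$, (5.1) follows. ∎

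Write $e_t=W_t-f(a\,u^TX_t)$ and $\ell=q\log(np)$, where $s_h\le q\le C_1s$. Let $\mathcal B$ be the set of $q$-sparse vectors of norm 0 or 1. Below, $C$ may depend on $h$ and $C_1$, whereas $c_0$ and $C_0$ depend only on $K$ and $\rho_1$. The next proof uses the martingale small-ball and offset arguments of [20, 25].

**Lemma 2.** *If $\delta_n$ is sufficiently small, the following hold with probability at least $1-C/(np)$.*

*(a) For every $4q$-sparse unit vector $v$ and every non-empty $I\subset\{1,\dots,n\}$,*
$$\sum_{t\in I}(v^TX_t)^2\le\tfrac12C_0\{|I|\log(en/|I|)+\ell\}.$$
*In particular, $\|\mathbf Xv\|_n^2\le C_0$ and $\max_t|v^TX_t|\le C\ell^{1/2}$.*

*(b) $v^T\Gamma_bv\ge c_0\|v\|^2$ for every $b\in\mathcal B$ and every $3q$-sparse $v\perp b$.*

*(c) $n^{-1}\|(\mathbf X^TR_be)_J\|\le C\delta_n$ for every $b\in\mathcal B$, $|J|\le3q$ and $\Phi\in\mathcal D$.*

*Proof.* Smallness of $\delta_n$ implies that $n$ is large and $\ell\le n$.

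(a) For unit vectors $y\in\mathbb R^n$ and $v\in\mathbb R^p$,
$$y^T\mathbf Xv=\sum_{i\ge0}\sum_ty_t\,v^TA^i\xi_{t-i}.$$
The inner sum is sub-Gaussian with parameter $K\rho_1^i$, so the total is sub-Gaussian with parameter $K_1$. For supports of sizes $j$ and $\min(4q,p)$, take $1/4$-nets of the two unit spheres. There are at most $(en/j)^jp^{4q}9^{j+4q}$ pairs in all. A union bound over these pairs and over $j\le n$ proves (a).

For (b) and (c), let $\mathcal G$ be the class of functions
$$\varphi(x)=v^Tx+\sum_{|j|\le N}\alpha_jB_j(b^Tx),$$
where $b\in\mathcal B$, $v$ is $4q$-sparse, $\|v\|,\|\alpha\|\le n^2$, and $N=\lceil C\ell^{1/2}/w\rceil+r$. On the event (a), the B-splines with $|j|>N$ vanish on the data.

For each pair of supports, discretize the parameters with mesh $n^{-5}$. The spline part has Lipschitz constant at most $2\|\alpha\|_\infty/w$. Hence, on the event (a), this deterministic net approximates each member of $\mathcal G$ to within $1/n$ in $\|\cdot\|_n$. Its log-cardinality is at most
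$$C(\ell+N\log n)\le C(\ell+n^{1/r}\log^2n)\le Cn\delta_n^2.\tag{5.2}$$
Any subset of the parameter set has a net of its own elements with the same properties.

(b) Let $\mathcal G_0$ be the subclass in which the component $v_\perp$ of $v$ orthogonal to $b$ has norm one. Its members have the form $v_\perp^Tx+\chi(b^Tx)$. If $b=0$, then $\chi$ is constant, and in the next display we replace $b$ by any unit vector orthogonal to $v_\perp$. With $\kappa=1/(100K^2)$, (A2) gives
$$P\{|\varphi(X_t)|\le\kappa\mid\mathcal F_{t-1}\}\le P(|b^T\xi_t|>3K)+K\cdot6K\cdot2\kappa\le\tfrac14 .$$
By Azuma's inequality, $|\varphi(X_t)|>\kappa$ for at least $n/2$ indices, except with probability $e^{-n/8}$. A union bound using (5.2) shows that $\|\varphi\|_n\ge\kappa/2$ throughout $\mathcal G_0$. In particular, $\|\mathbf Xv\|_n\ge\kappa/2$ for all $4q$-sparse unit $v$.

Now apply (2.2) to any $y$ with $\|y\|_n\le C$. Comparison with zero coefficients gives $\|\alpha\|\le Cn$. The fitted vector has norm at most $\|y\|_n$, so also $|\alpha_*|\le Cn$; when $b=0$ we take $\alpha_*=0$. Thus the fitted function belongs to $\mathcal G$. If $y=\mathbf Xv$ for a $3q$-sparse unit vector $v\perp b$, the residual belongs to $\mathcal G_0$. The minimum in (2.2) is then $v^T\Gamma_bv$, which proves (b) with $c_0=\kappa^2/4$.

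(c) Put $H=h+m$. The variable $e_t$ is $\mathcal F_{t+H}$-measurable. Given $\mathcal F_t$, it has mean zero and lies in an interval of length 2. For fixed $\varphi$, Hoeffding's lemma gives
$$E[\exp\{e_t\varphi(X_t)-\varphi(X_t)^2/2\}\mid\mathcal F_t]\le1 .$$
Apply the resulting supermartingale bound in each residue class modulo $H$:
$$P\Big[\sum_t\{2e_t\varphi(X_t)-\varphi(X_t)^2\}>Hx\Big]\le He^{-x/2}.$$
By (5.2), with the required probability,
$$2\langle e,\varphi\rangle_n-\|\varphi\|_n^2\le C\delta_n^2\quad\text{for all }\varphi\in\mathcal G\text{ with }\|\varphi\|_n\le2 .$$

Taking $\varphi(x)=\pm\delta_nv^Tx$ gives $|\langle e,\mathbf Xv\rangle_n|\le C\delta_n$ for all $3q$-sparse unit $v$. Next take the fitted function $\varphi=(I-R_b)e$. Since $0\preceq I-R_b\preceq I$, we have $\langle e,\varphi\rangle_n\ge\|\varphi\|_n^2$, and therefore $\|(I-R_b)e\|_n\le C\delta_n$. These two bounds and (a) give (c). ∎

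**Lemma 3.** *For every $\nu>0$ there is a horizon $h$, not depending on $C_1$, with the following property. If $\delta_n$ is sufficiently small, then on the event of Lemma 2, for all $b\in\mathcal B$, $|J|\le3q$ and $\Phi\in\mathcal D$,*
$$\|\{S_\Phi(b)-a\lambda(\Phi)\Gamma_b\Delta\}_J\|\le a\nu\|\Delta\|+C\delta_n,\qquad \Delta=u-(u^Tb)b .$$

*Proof.* Put $c=u^Tb$ and $\lambda=\lambda(\Phi)$. Then
$$W=f(ac\,\mathbf Xb)+a\lambda\mathbf X\Delta+D+e,$$
where
$$D_t=a\,\Delta^TX_t\int_0^1\big[f'\{a(u^TX_t-x\Delta^TX_t)\}-\lambda\big]\,dx .$$

The function $z\mapsto f(acz)$ is bounded by 1, and its $r$th derivative is bounded by $M$. A spline with bounded coefficients approximates it uniformly to within $Cw^r$ [9]. At most $rn$ B-splines are non-zero on the data. So for $y=f(ac\,\mathbf Xb)$,
$$\|R_by\|_n^2\le\langle y,R_by\rangle_n\le C/n .$$

If $\Delta=0$, then $D=0$. Otherwise let $v=\Delta/\|\Delta\|$ and, for large $L$, let $I=\{t:|u^TX_t|+|v^TX_t|>L\}$. Lemma 2(a) gives $|I|\le4C_0n/L^2$. Use the second bound in (5.1) outside $I$. On $I$, use the first bound together with Lemma 2(a). This gives
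$$\|D\|_n\le C'aM\|\Delta\|\Big\{\rho_1^h(L+K_1)+\frac{(\log L)^{1/2}}L+(\ell/n)^{1/2}\Big\},$$
where $C'$ depends only on $C_0$. Choose $L$ large, then $h$ large, and then $\delta_n$ small, so that $C_0^{1/2}\|D\|_n\le a\nu\|\Delta\|$.

For every $y$ we have $n^{-1}\|(\mathbf X^Ty)_J\|\le C_0^{1/2}\|y\|_n$. The result now follows from $\|R_b\|\le1$ and Lemma 2(c). ∎

### 5.3 Proof of Theorem 1 and Corollary 1

We may assume $c_0\le C_0$. Put
$$\lambda_1=\frac{c_0\lambda_0}{2C_0},\qquad \nu=\frac{c_0\lambda_1}4,\qquad\gamma=\frac1{C_0M}.$$
Take $h$ from Lemma 3 and let $\varrho_0=\gamma c_0\lambda_1\rho_0^h$. Choose an integer $C_1$ so large that either $q=p$ or $\{s_h/(q-s_h)\}^{1/2}\le\varrho_0/16$. We work on the event of Lemma 2, with $\delta_n$ sufficiently small.

*Choice of the probe.* For $b=0$ we have $\Delta=u$. By Lemma 2, $\max_{|J|=q}\|(\Gamma_0u)_J\|$ lies in $[c_0,C_0]$. Lemma 3, with $C\delta_n\le a\nu$, gives
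$$a\{c_0|\lambda(\Phi)|-2\nu\}\le\|T_q\{S_\Phi(0)\}\|\le a\{C_0|\lambda(\Phi)|+2\nu\}.$$
The selected probe therefore has $|\lambda|\ge(c_0\lambda_0-4\nu)/C_0\ge\lambda_1$. Changing the signs of both $u$ and $\lambda$ leaves the conclusion of Lemma 3 unchanged, so assume $\lambda>0$. Then $\varrho=\gamma a\lambda c_0$ lies in $[\varrho_0,1]$, and $\gamma a\lambda C_0\le1$.

*One step.* Let $b\in\mathcal B$ and $v=b+\gamma S_\Phi(b)$. Let $J_0$ be the support of $u$, let $J_1$ be the set kept by $T_q$, and put $J=J_0\cup J_1\cup\operatorname{supp}(b)$. The $J\times J$ block of $\Gamma_b$ annihilates $b$ and has eigenvalues in $[c_0,C_0]$ on the orthogonal complement of $b$. Since $\gamma a\nu\le\varrho/4$, Lemma 3 gives
$$\|\Delta-\gamma S_\Phi(b)_J\|\le(1-\varrho/2)\|\Delta\|+C\delta_n .\tag{5.3}$$

If $q<p$, the definition of $J_1$ implies
$$\|v_{J_0\setminus J_1}\|^2\le\frac{s_h}{q-s_h}\|v_{J_1\setminus J_0}\|^2\le\frac{s_h}{q-s_h}\|(v-u)_J\|^2 .$$
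Also $T_q(v)-u=(v-u)_{J_0\cup J_1}-v_{J_0\setminus J_1}$. Therefore
$$\|T_q(v)-u\|\le(1+\varrho_0/16)\|(v-u)_J\| .\tag{5.4}$$
This inequality is trivial if $q=p$.

*The first iterate.* For $b=0$, (5.3) and (5.4) give $\|T_q(v)-u\|<1$. Hence the first iterate is well defined and has positive inner product with $u$.

*Contraction.* Suppose $\|b\|=1$ and $c=u^Tb\ge0$. Then
$$\|b-u\|^2=(1-c)^2+\|\Delta\|^2,\qquad \|\Delta\|^2=1-c^2\ge\tfrac12\|b-u\|^2 .$$
Because $b^TS_\Phi(b)=0$, the two terms in
$$(v-u)_J=(1-c)b-\{\Delta-\gamma S_\Phi(b)_J\}$$
are orthogonal. By (5.3),
$$\|(v-u)_J\|\le\{\|b-u\|^2-(\varrho/2)\|\Delta\|^2\}^{1/2}+C\delta_n\le(1-\varrho_0/8)\|b-u\|+C\delta_n .$$

Moreover $\|T_q(v)\|\ge\|v_{\operatorname{supp}(b)}\|\ge b^Tv=1$. Normalization is thus projection onto the unit ball, which does not increase the distance to $u$. By (5.4), the next iterate $b^+$ satisfies
$$\|b^+-u\|\le(1-\varrho_0/16)\|b-u\|+C\delta_n .$$
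For small $\delta_n$ this preserves $\|b-u\|\le\sqrt2$, that is, $u^Tb\ge0$. After $C\log n$ steps, $\|\hat u-u\|\le C\delta_n$.

*Passing to $\theta_0$.* If $\|\hat A-A\|\le\rho_0/2$, then $\|\hat A^{-h}-A^{-h}\|\le C\|\hat A-A\|$. The vector $(A^T)^{-h}u=\pm\theta_0/a$ has norm at least one, so the bound for $\hat\theta$ follows on normalizing. If $\|\hat A-A\|>\rho_0/2$, the bound is trivial. This proves Theorem 1.

For diagonal $A$, we have $u_j=0$ when $\theta_{0j}=0$, and $|u_j|\ge(\rho_0/\rho_1)^h|\theta_{0j}|$ otherwise. Corollary 1 follows from $\operatorname{dist}(\hat u,u)\le C\delta_n$. ∎

### 5.4 Proof of Theorems 2 and 3

We use two classical results.

**Skolem–Mahler–Lech theorem** [16]. Let $x_1,\dots,x_l$ be non-zero complex numbers such that no ratio $x_i/x_j$, $i\ne j$, is a root of unity. If $p_1,\dots,p_l$ are polynomials and $\sum_ip_i(k)x_i^k=0$ for infinitely many integers $k\ge0$, then every $p_i$ is zero.

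**Borel's theorem** (see [23, Chapter 1]). If $c_1,\dots,c_l$ are distinct complex numbers, $H_1,\dots,H_l$ are entire functions of exponential type, and $\sum_iH_i(x)e^{c_ix^2}\equiv0$, then every $H_i$ is zero.

**Lemma 4.** *Let $Q_k(z)=\sum_j\binom kj a_jz^{k-j}$, where $a_0=1$, and let $\mathcal O$ be a set of non-negative integers. Suppose that infinitely many non-zero signed measures, with pairwise disjoint supports of the same finite size $L$, annihilate $Q_k$ for all $k\in\mathcal O$. Then some residue class, modulo some positive integer, contains only finitely many elements of $\mathcal O$.*

*Proof.* Consider the equations
$$w_1=1,\qquad y\prod_{i<j}(z_i-z_j)=1,\qquad\sum_{i=1}^Lw_iQ_k(z_i)=0\quad(k\in\mathcal O).\tag{5.5}$$
They have complex solutions for infinitely many values of $z_1$. Regard them as equations in the other variables over the field $\mathbb C(z_1)$. If they had no solution in its algebraic closure, the Nullstellensatz would give, after clearing denominators, a non-zero polynomial in $z_1$ vanishing at all those values. So they have such a solution.

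The field of Puiseux series in $1/z_1$ is algebraically closed. After a change of variable, (5.5) therefore has a solution in formal Laurent series $z_i(t),w_i(t)$ in which $z_1$ has a pole at $t=0$. The $z_i$ are distinct. Discard the indices with $w_i=0$.

Let $e\ge1$ be the largest pole order of the remaining $z_i$, and let $I$ be the set of indices attaining it. For $i\in I$ write $z_i=x_it^{-e}\{1+\epsilon_i(t)\}$, with $x_i\ne0$ and $\epsilon_i(0)=0$. For every integer $k\ge0$,
$$t^{ek}w_iQ_k(z_i)=x_i^k\,w_i\sum_{j\ge0}\binom kj a_jx_i^{-j}t^{ej}(1+\epsilon_i)^{k-j}=x_i^k\sum_{l\ge l_0}p_{il}(k)\,t^l .$$
Here $l_0$ is the least order of the $w_i$, and each $p_{il}$ is a polynomial. For $i\notin I$, the left side has order at least $k+l_0$. Hence, for each fixed $l$,
$$\sum_{i\in I}x_i^kp_{il}(k)=0\qquad\text{for all sufficiently large }k\in\mathcal O .\tag{5.6}$$

Choose $N$ so that $(x_i/x_j)^N=1$ whenever $x_i/x_j$ is a root of unity. Partition $I$ according to the value of $x_i^N$, and let $I_0$ be one block. No ratio of the values of two different blocks is a root of unity.

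Suppose that $\mathcal O$ is infinite in every residue class modulo $N$. Apply the Skolem–Mahler–Lech theorem to (5.6) within each class. It gives $\sum_{i\in I_0}x_i^kp_{il}(k)=0$ for all $l$ and all $k\ge0$. Therefore
$$\sum_{i\in I_0}w_iQ_k(z_i)=0\qquad\text{for all }k\ge0 .$$
The $Q_k$ span all polynomials and the $z_i$ are distinct. The Vandermonde determinant forces $w_i=0$ for $i\in I_0$, a contradiction. ∎

*Proof of Theorem 2.* Under statement 3, $Z$ is symmetric and every $F_\Phi$ is even almost everywhere, so statement 1 holds. Statement 1 implies statement 2. We now assume statement 2 and prove statement 3.

By (B1), $Z$ is the sum of an $N(0,\tau^2)$ variable and an independent bounded variable, where $\tau^2=\sigma^2/(1-\rho^2)$. Its density $\pi$ is an analytic Schwartz function. For Borel $f$ of polynomial growth define
$$Pf(z)=Ef(\rho z+\eta_0),\qquad\tilde f(x)=Ef(x+Z),\qquad c_k(f)=\tilde f^{(k)}(0)=(-1)^k\int f\pi^{(k)} .$$
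The function $\tilde f$ is entire. Stationarity gives $\widetilde{Pf}(x)=\tilde f(\rho x)$, so $c_k(Pf)=\rho^kc_k(f)$.

Let $\mathcal H$ be the span of the functions
$$z\mapsto E\Big[\prod_{i=0}^m\psi_i\{g(Z_i)\}\ \Big|\ Z_0=z\Big],$$
over all $m$ and all bounded Borel $\psi_i$. This space contains 1. It is invariant under $P$ and under multiplication by any bounded $\psi(g)$. Put
$$\mathcal O=\{k:c_k(f)\ne0\text{ for some }f\in\mathcal H\}.$$
Clearly $0\in\mathcal O$.

*Step 1: $1\notin\mathcal O$, and $\mathcal O$ is infinite.* Consider the finite signed measure
$$\varsigma(\cdot)=-\int P\{(g(Z_0),\dots,g(Z_m))\in\cdot\mid Z_0=z\}\,\pi'(z)\,dz .$$
Statement 2 says that $\hat\varsigma(v)\prod_iEe^{\mathrm iv_i\varepsilon_0}=0$ for all dyadic $v$. By continuity this holds for all $v$. By (B3) and continuity again, $\hat\varsigma=0$. Thus $\varsigma=0$ for every $m$, which means $1\notin\mathcal O$.

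For $f=1_{\mathcal E}(g)$, the function $\tilde f$ is positive on $\mathbb R$ and tends to zero at infinity. It is not a polynomial, so $\mathcal O$ is infinite.

*Step 2: polynomials as limits of elements of $\mathcal H$.* Let $\Lambda(v)=Ee^{vZ}$ and expand $1/\Lambda(v)=\sum_ja_jv^j/j!$ near zero. Define $Q_k$ from these $a_j$ as in Lemma 4. These are the Appell polynomials of $Z$, and $\tilde Q_k(x)=x^k$. We claim that
$$c_k\{\psi(g)Q_j\}=0\qquad\text{for }j\in\mathcal O,\ k\notin\mathcal O\text{ and bounded }\psi.\tag{5.7}$$

Choose $f\in\mathcal H$ with $c_j(f)=j!$, and replace it by
$$\rho^{-j}P\prod_{i<j}\frac{P-\rho^i}{\rho^j-\rho^i}\,f .$$
Now $c_j(f)=j!$, $c_i(f)=0$ for $i<j$, and all derivatives of $f$ are bounded. Let $f_l=\rho^{-jl}P^lf\in\mathcal H$. The functions $f_l^{(j)}=P^lf^{(j)}$ are uniformly bounded, and they converge pointwise to $Ef^{(j)}(Z)=j!$ as $l\to\infty$.

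For $i<j$ we have $Ef_l^{(i)}(Z)=0$, and hence
$$f_l^{(i)}(z)=E\int_Z^zf_l^{(i+1)}(x)\,dx .$$
The derivatives of $Q_j$ obey the same recursion. By downward induction on $i$, $f_l\to Q_j$ pointwise and $|f_l(z)|\le C(1+|z|)^j$. Since $c_k\{\psi(g)f_l\}=0$, dominated convergence proves (5.7).

*Step 3: $\mathcal O$ is finite in some residue class.* Disintegrate Lebesgue measure on $g^{-1}(\mathcal E)$ as $\int\mu_y\,\vartheta(dy)$. Here $\vartheta$ is its image under $g$, and $\mu_y$ is a probability measure on the finite set $g^{-1}(y)$. The measure $\vartheta$ is non-zero and has no atoms, so each set of full $\vartheta$-measure is uncountable.

Take $k=1$ in (5.7), with $\psi$ vanishing outside $\mathcal E$. For almost every $y$, the signed measure $\pi'\mu_y$ annihilates $Q_j$ for all $j\in\mathcal O$. The function $\pi'$ has countably many zeros, so this measure is non-zero for all but countably many $y$. The supports are finite and disjoint, and infinitely many have the same size.

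By Lemma 4, $\mathcal O$ is finite in some class $k_0$ modulo $N$. Doubling $N$ if necessary, we take $N$ even.

*Step 4: some smoothed functions are even.* Let $f=\psi(g)Q_j$, where $j\in\mathcal O$ and $\psi$ vanishes outside $\mathcal E$. By (5.7),
$$\sum_{\zeta^N=1}\zeta^{-k_0}\tilde f(\zeta x)=N\sum_{k\equiv k_0\ (\mathrm{mod}\ N)}c_k(f)\frac{x^k}{k!}$$
is a polynomial. Since $f$ has bounded support and $Z$ is Gaussian plus bounded, $\tilde f(x)=e^{-x^2/(2\tau^2)}H(x)$ with $H$ entire of exponential type. Group the terms on the left by the value of $\zeta^2$ and apply Borel's theorem. The group $\zeta^2=1$ gives
$$\tilde f(x)+(-1)^{k_0}\tilde f(-x)=0 .$$
For $f=1_{\mathcal E}(g)$ we have $\tilde f>0$, so $k_0$ is odd. Thus $\tilde f$ is even for every $f$ of the stated form.

*Step 5: $\eta_0$ is symmetric.* For these $f$,
$$\int e^{vx}\tilde f(x)\,dx=\Lambda(-v)\int e^{vz}f(z)\,dz,$$
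and this is even in $v$. Disintegrate, first for rational $v$, and extend by continuity. For almost every $y$, all $j\in\mathcal O$ and all real $v$,
$$\Lambda(-v)\int Q_j(z)e^{vz}\mu_y(dz)=\Lambda(v)\int Q_j(z)e^{-vz}\mu_y(dz).\tag{5.8}$$

Let $z_y^+$ and $z_y^-$ be the largest and smallest points of the support of $\mu_y$. The case $j=0$ gives
$$z_y^++z_y^-=\lim_{v\to\infty}v^{-1}\log\{\Lambda(v)/\Lambda(-v)\}=:c,$$
which does not depend on $y$. Divide (5.8) by its case $j=0$ and let $v\to\infty$. This gives $Q_j(z_y^+)=Q_j(z_y^-)$. Since $z_y^+$ takes infinitely many values,
$$Q_j(z)=Q_j(c-z)\qquad\text{for all }z\text{ and all }j\in\mathcal O .$$

The leading coefficients show that every $j\in\mathcal O$ is even. Since $a_1=-EZ=0$, the next coefficients give $c=0$. So $Q_j$ is even for arbitrarily large even $j$, and therefore $a_i=0$ for every odd $i$. Hence $\Lambda$ is even, and so is $Ee^{v\eta_0}=\Lambda(v)/\Lambda(\rho v)$. Both $Z$ and $\eta_0$ are symmetric.

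*Step 6: $g$ is even.* Put $F=\arctan g$ and $F_-(z)=F(z)-F(-z)$. The set $\mathcal O$ contains no odd integer, so (5.7) shows that $\widetilde{FQ_j}$ is even for each $j\in\mathcal O$. Since $\pi$ and $Q_j$ are even, $(F_-Q_j)*\pi=0$. As tempered distributions,
$$\hat\pi\cdot\widehat{F_-Q_j}=0\qquad(j\in\mathcal O).$$

The case $j=0$ shows that $\hat F_-$ is supported on the real zeros of the entire function $\hat\pi$, which are isolated. Suppose that its support contains such a zero. Near that point, $\hat F_-$ is a non-zero finite combination of derivatives of a point mass, so $\widehat{F_-Q_j}$ has order at least $j$ there. Its product with $\hat\pi$ is non-zero once $j$ exceeds the multiplicity of the zero. This is a contradiction, because $\mathcal O$ is infinite. Hence $F_-=0$ almost everywhere. ∎

*Proof of Theorem 3.* The triples $(\rho,\sigma,\text{law of }U)$ allowed by (B1) form a compact space under weak convergence. Let $\pi_\eta$ be the density of $\eta_0$. For a fixed probe,
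$$\lambda(\Phi)=-\int E\Phi\{g(z_0)+\varepsilon_0,\dots,g(z_m)+\varepsilon_m\}\ \pi'(z_0)\prod_{i=1}^m\pi_\eta(z_i-\rho z_{i-1})\,dz .$$
The integrand is continuous in the triple for each $z$, and it is bounded by $Ce^{-c\|z\|^2}$ uniformly. So $\lambda(\Phi)$ is continuous in the triple.

The sets on which $\max_{\Phi\in\mathcal D_m}|\lambda(\Phi)|>1/m$ are therefore open, and they increase with $m$. If $g$ is not even, they cover the space by Theorem 2. By compactness, one of them is the whole space. Apply Theorem 1 with this $\mathcal D_m$ and $\lambda_0=1/m$, and recall that $u=\pm\theta_0$.

If $g$ is even and the asymmetric law of $\eta_0$ is fixed, the same argument applies to the compact set of values of $\rho$. ∎

### 5.5 Proof of Theorem 4

We adapt the hidden-direction construction of [10] and the correlation argument of [11].

*Construction.* Let $\sigma^2=(1-\rho^2)/2$. By Gaussian quadrature, there is a finitely supported $U$ with the same first $2k$ moments as $N(0,\sigma^2)$. Let the $\eta_t$ be independent copies of $\sigma N_0+U$. With independent standard normal vectors $V_t$, set
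$$\xi_t=\theta_0\eta_t+(1-\rho^2)^{1/2}(I-\theta_0\theta_0^T)V_t .$$
Conditions (A1)–(A3) hold with constants free of $p$ and $\theta_0$. The component of $X_0$ orthogonal to $\theta_0$ is standard normal and independent of $Z_0$.

By additivity of cumulants, $Z$ has the first $2k$ moments of $N(0,1)$. It is the sum of an $N(0,1/2)$ variable and an independent bounded one, so $\log\pi(z)=-z^2+O(1+|z|)$. If $\pi'/\pi$ were a polynomial, $Z$ would be normal with variance $1/2$, whereas its variance is 1. Hence there is $F\in C_c^\infty$ with $|F|\le1$ such that
$$\int F\pi'\ne0,\qquad\int z^jF(z)\pi(z)\,dz=0\quad(0\le j\le2k).$$
Let $Y_t\in\{-1,1\}$ have conditional mean $F(Z_t)$. The probe $Y_0$ has $\lambda=-\int F\pi'\ne0$, which proves part 1.

*Correlations.* Let $P_*$ be the product of $N(0,I)$ and the uniform law on $\{-1,1\}$, and let $\phi$ be the standard normal density. For index $\theta$, the density of $(X_0,Y_0)$ with respect to $P_*$ is
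$$L_\theta(x,y)=(\pi/\phi)(\theta^Tx)\{1+yF(\theta^Tx)\}.$$
The number $\chi=\|L_\theta-1\|_{L^2(P_*)}^2$ is finite and does not depend on $p$ or $\theta$. The Hermite expansions of $\pi/\phi-1$ and $F\pi/\phi$ have no terms of degree at most $2k$. By Mehler's formula,
$$|\langle L_\theta-1,L_{\theta'}-1\rangle|\le\chi\,|\theta^T\theta'|^{2k+1}.$$

Identify $s^2$ coordinates with $\mathbb F_s^2$. Take the normalized indicator vectors of the graphs of all polynomials of degree at most $\lfloor\sqrt s\rfloor$. This gives at least $s^{\sqrt s}$ unit vectors, each $s$-sparse, with pairwise inner products in $[0,s^{-1/2}]$.

*Counting queries.* Fix a query. Let $I$ be the set of these vectors for which its expectation differs from its $P_*$-expectation by more than $s^{-k/2}$. Apply the Cauchy–Schwarz inequality to the sum of the $L_\theta-1$ over $I$, with signs matching those differences:
$$|I|^2s^{-k}\le\chi|I|+\chi|I|^2s^{-k-1/2}.$$
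Thus $|I|\le2\chi s^k$ when $s\ge4\chi^2$.

Let the oracle return the $P_*$-expectation whenever that is a valid answer. Fix the random seed of an algorithm that makes $T$ queries. Its output is the same for all but $2\chi s^kT$ of the vectors. For $s>4$, that output is within distance $1/2$ of at most one of them. For a uniformly chosen vector, the success probability is therefore at most $(2\chi s^kT+1)s^{-\sqrt s}$. This proves part 2. ∎

## 6 Conclusion

For autoregressive covariates satisfying (A1)–(A3), a single-index model with a non-zero average derivative becomes nearly linear at a long enough forecast horizon. This gives a computable estimator, and for diagonal $A$ and strong enough signals a computable oracle selection, without elliptical symmetry or a monotone link. With a common autoregressive coefficient and (B1)–(B3), the only obstruction to the method is joint symmetry of the link and the index innovation.

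Several limitations remain. The constants can be large, and those in Theorem 3 come from compactness and are not explicit. The dynamics must be linear with non-degenerate innovations, which excludes covariate vectors built from lags of a single series or of the response. We have not obtained the classification of Theorem 2 for a general matrix $A$, where the index is no longer Markov.
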